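# Protection Curves for the Newsvendor Problem with Censored Sales and Non-parametric Information

Claude

*Autonomous unpublished manuscript*

**Problem definition.** A newsvendor faces i.i.d. demand with an unknown density. It knows some non-parametric characteristics of this density and observes only the sales that its own orders allow. We ask how much expected profit a protection curve can guarantee in all periods at once.

**Academic/Practical relevance.** Xu, Zheng and Jiang (2022) prove a coverage guarantee for one fixed sample, with a tolerance of order at least $n^{-1/4}$. When robust orders are updated repeatedly, they censor the data needed to improve them.

**Methodology.** We combine time-uniform confidence bounds on overlapping windows of sales, and use the non-parametric information to extrapolate beyond the current stock.

**Results.** With probability at least $1-\omega$, our ambiguity set contains the true distribution in every period, under arbitrary censoring. A known density bound gives a closed-form order. Suppose that the information bounds the density on the way to the optimal order, and that the density is continuous and positive near that order. On the same event, regret over $T$ periods is then at most $(B+o(1))\log T\log\log T$. In all but a logarithmically negligible set of periods $t$, the guaranteed profit is asymptotically within $A\sqrt{2\log\log t/t}$ of the optimum. The constants $A$ and $B$ are explicit. No policy with the same guarantee improves either constant throughout a neighborhood of an interior distribution, even with uncensored data.

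**Managerial insights.** Under censoring, the kind of shape information determines whether robust orders can reach the optimum. For continuous densities with known partitions, monotonicity alone cannot carry them past a mode. Concavity on one side of the mode can.

*Key words:* robust optimization; newsvendor; censored demand; non-parametric information; confidence sequences

## 1. Introduction

A firm buys at unit cost $c>0$ and sells at price $p>c$. Let $\mu_0=1-c/p$ be the service ratio. If demand has distribution function $F$ and density $f$ on $[0,\infty)$, stocking $q$ units earns
$$\Pi(q)=p\int_0^q(\mu_0-F(z))\,dz$$
in expectation. The largest optimal order is $q^*=q^*(F)=\max\{z:F(z)\le\mu_0\}$.

For unknown $F$, Xu, Zheng and Jiang (2022), henceforth XZJ, partition the support by the shape of the density and stock against a stochastically smaller *protection curve*. Their main guarantee (Propositions 9 and 10) concerns a given number $n$ of demand observations and uses known bounds on derivatives of $f$. Their ambiguity set contains $F$ with probability at least $(1-\omega)(1-2\omega)$, or $1-m(5\omega-6\omega^2)$ in a variant with $m$ partitions. The density tolerance in the first guarantee is at least of order $n^{-1/4}$ for every choice of bandwidth.

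Two difficulties arise in repeated use. A guarantee for each $n$ does not cover all $n$ together. Moreover, firms usually record sales rather than demand. XZJ remark that a curve built from sales remains conservative. However, a curve that protects the sales distribution never recommends more than the largest past stock, so the firm cannot recover from a cautious start.

We remove both difficulties and determine the best performance that remains possible.

First, we construct an ambiguity set that contains $F$ in all periods with probability at least $1-\omega$, under arbitrary censoring and without derivative bounds (Proposition 1). A known density bound gives a closed-form order (Proposition 2).

Second, we identify a frontier that our orders attain in the limit. For classes of densities with a bounded number of monotone pieces, any policy with the same guarantee that sees only sales passes this frontier with probability at most $\omega$ (Proposition 3).

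Third, we find the rates and their constants. When the density is bounded by a known $K$, the loss in guaranteed profit is at most of order $\sqrt{K\log t/t}$ on the unit interval. This is minimax optimal for sales data, up to the logarithmic factor. For densities that are continuous and positive near $q^*$, a local density bound gives the asymptotic constants
$$A(F)=p\int_0^{q^*}\sqrt{F(z)(1-F(z))}\,dz,\qquad B(F)=\frac{p\,\mu_0(1-\mu_0)}{f(q^*)}$$
for the guarantee and the regret. Near interior distributions these constants are optimal even among policies that see all demand (Propositions 4–6).

Lastly, we compute the frontier for XZJ's three partitioning methods when the breakpoints are known and the density is continuous. The difference between monotone and semi-full partitioning can be the difference between linear and nearly logarithmic regret (Proposition 7).

Section 2 discusses earlier work. Section 3 builds the ambiguity set, Section 4 analyzes the policy, and Section 5 compares kinds of information. Section 6 concludes. Proofs are in the Appendix.

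## 2. Literature Review

One stream of research builds ambiguity sets from a fixed uncensored sample. Bertsimas et al. (2018) invert goodness-of-fit tests and obtain tolerances of order $n^{-1/2}$. Chen et al. (2019) use confidence bands for densities. Intersecting a band with a shape class, as we do, is an established idea (Dümbgen et al. 2017).

A second stream seeks validity at all sample sizes. It goes back to Darling and Robbins (1967). The closest result is that of Howard and Ramdas (2022), whose bands are uniform in time and quantile and have iterated-logarithm width; see also Hultberg et al. (2026). Our Lemma 1 is a variant of such bounds, and its union bound over epochs is standard. A band of this kind applied directly to sales cannot justify an order above past stock levels. Our contribution is to retain the sharp width while the censoring point is moved by the band itself.

That an iterated logarithm is necessary is due to Farrell (1964); see also Duchi and Haque (2024). Our Lemma 2 gives the exact constant in almost all periods. It excludes exceptional parameters by an almost-everywhere argument in the manner of Le Cam (1953).

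A third stream studies censored demand. Huh and Rusmevichientong (2009) and Besbes and Muharremoglu (2013) obtain logarithmic regret when the density is bounded below. Their policies may overstock and do not maintain a protection curve. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) analyze decisions from a given censored history. Cooper et al. (2006) describe a related downward spiral in revenue management.

Finally, Anbar (1977) modifies stochastic approximation so that it exceeds a root only finitely often. A protection curve imposes more, because with probability $1-\omega$ the root must never be exceeded. Our frontier adapts the reachable sets used in safe optimization by Sui et al. (2015). To our knowledge, the matching bounds below and the comparison of partitioning methods are new.

## 3. Protection Curve, Censored Estimators and Distribution Ambiguity Set

### 3.1. Records and protection curves

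Demands $d_1,d_2,\dots$ are i.i.d. with distribution $F$. The firm's information is a class $\mathcal S$ of distributions with densities, known to contain $F$. We take $\mathcal S$ to be Borel in the supremum norm $\|\cdot\|$.

After $t\ge0$ periods the firm chooses $q_t$, the stock for period $t+1$. In period $t$ it sees $d_t$ if $d_t\le y_t$, and otherwise learns only that $d_t>y_t$. *Sales data* means $y_t=q_{t-1}$, and *full data* means $y_t=\infty$.

**Definition 1.** A non-decreasing function $F^c:[0,\infty)\to[0,1]$ is a *protection curve* for $F$ if $F^c\ge F$.

This is the cumulative form of XZJ's definition: $1-F^c(z)$ corresponds to the area under their curve to the right of $z$.

**Definition 2.** Consider a possibly randomized policy that reports curves $F_t^c$ and chooses $q_t$ to maximize $p\int_0^q(\mu_0-F_t^c)$. It is *protected* on $\mathcal S$ if, for every $F\in\mathcal S$, all its curves are protection curves for $F$ with probability at least $1-\omega$.

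The maximum value $\Pi_t^c$ is the guaranteed profit. When the curves are valid, $\Pi(q_t)\ge\Pi_t^c$. Also $q_t\le q^*$, because $F_t^c>\mu_0$ beyond $q^*$. We measure performance by the guarantee gap and the regret:
$$\Delta_t=\Pi(q^*)-\Pi_t^c,\qquad R_T=\sum_{t<T}\big(\Pi(q^*)-\Pi(q_t)\big).$$
For a valid curve,
$$\Delta_t=p\int_0^{q^*}\big(\min\{F_t^c,\mu_0\}-F\big)\,dz.\tag{1}$$

### 3.2. Estimators from censored records

Fix $\omega\in(0,1)$. Put $\Lambda_t=4\log(8t^5/\omega)$ and, for $t\ge3$, $\rho_t=\sqrt{2\log\log t/t}$. For integers $k,i\ge1$, define
$$J_k=\log(k+2),\qquad n_k=\lceil e^{k/J_k}\rceil,\qquad \ell_{k,i}=\log\frac{12(k+2)J_k^2\,i(i+1)}{\omega},$$
$$x_{k,i}=\sqrt{2n_k\ell_{k,i}\,i/J_k}+(1+i/J_k)\,\ell_{k,i}/3.$$
For $u\in[0,1)$, let $a_t(u)=(1-u)x_{k,i}/t$, where $k$ is the least index with $n_k\ge t$ and $i=1+\lfloor J_ku/(1-u)\rfloor$. Set
$$\bar u_t(x)=\inf\{u\in[0,1):u-a_t(u)>x\},\qquad \inf\emptyset=1.$$

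Let $\mathbb F_t$ be the empirical distribution function of $d_1,\dots,d_t$. Let $\hat P_{s,t}(a,b)$ be the fraction of $d_{s+1},\dots,d_t$ that lie in $(a,b]$. The firm may observe neither quantity.

**Lemma 1.** *There is an event $\mathcal E$, determined by the demands and of probability at least $1-\omega$, on which the following hold for all $0\le s<t$.*

*(i) $F(z)\le\bar u_t(x)$ whenever $x\ge\mathbb F_t(z)$.*

*(ii) $\big|\sqrt{\hat P_{s,t}(a,b)}-\sqrt{F(b)-F(a)}\big|\le\sqrt{\Lambda_t/(t-s)}$ for all $a\le b$.*

*Moreover, uniformly on compact subsets of $[0,1)$,*
$$\bar u_t(x)\le x+\big(\sqrt{x(1-x)}+o(1)\big)\rho_t.\tag{2}$$

Let $\hat P^+_{s,t}(a,b)$ be the fraction of periods $s+1,\dots,t$ whose records are consistent with a demand in $(a,b]$. Let $\hat F_t^-(z)$ be the fraction of the first $t$ periods in which a demand of at most $z$ was seen. Both are observable. Define
$$V_t(a,b)=\min_{0\le s<t}\Big(\sqrt{\hat P^+_{s,t}(a,b)}+\sqrt{\Lambda_t/(t-s)}\Big)^2,$$
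$$U_t(z)=\min_{0\le a\le z}\Big[\min\big\{\bar u_t(\hat P^+_{0,t}(0,a)),\,V_t(0,a)\big\}+V_t(a,z)\Big],\tag{3}$$
$$L_t(z)=\Big(\sqrt{\hat F_t^-(z)}-\sqrt{\Lambda_t/t}\Big)_+^2.$$

Formula (3) partitions $[0,z]$ adaptively. The part $[0,a]$ has been visible for a long time and is estimated from almost all the data. The part $(a,z]$ became visible recently, but a short window suffices when it carries little probability.

### 3.3. Distribution ambiguity set

Start from $\mathcal P_0=\mathcal S$ and put
$$\mathcal P_t=\{G\in\mathcal P_{t-1}:L_t\le G\le U_t\}.$$
If this set is empty, keep $\mathcal P_{t-1}$. Our policy is
$$F_t^c(z)=\sup_{G\in\mathcal P_t}G(z),\qquad q_t=\max\{z:F_t^c(z)\le\mu_0\}=\inf_{G\in\mathcal P_t}q^*(G).\tag{4}$$
Its orders are non-decreasing.

**Proposition 1.** *Let $F\in\mathcal S$ and let the censoring levels be arbitrary. On $\mathcal E$, $F\in\mathcal P_t$ for all $t$. Hence policy (4) is protected. If $y_i\ge b$ for $s<i\le t$, then on $\mathcal E$*
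$$0\le F_t^c-F\le9\sqrt{\Lambda_t/(t-s)}\quad\text{on }[0,b].\tag{5}$$

With full data, as in XZJ's guarantee, (5) holds on the whole support with $s=0$ and needs no prior information.

## 4. Closed-form Robust Policies and Their Performance

From now on, statements about policy (4) assume $y_t\ge q_{t-1}$. This includes sales data.

### 4.1. Stocking quantities

Let $\mathcal S_K$ contain all distributions with density at most $K$. XZJ's derivative bound $|f'|\le K_0$, imposed on $[0,\infty)$, implies $f\le\sqrt{2K_0}$, since $1\ge\int_z^\infty f\ge f(z)^2/(2K_0)$.

**Proposition 2.** *Let $\mathcal S=\mathcal S_K$. On $\mathcal E$, the curve $F_t^c$ belongs to $\mathcal P_t$, so $q_t$ maximizes the worst-case expected profit over $\mathcal P_t$. The orders are $q_0=\mu_0/K$ and*
$$q_t=\max\Big\{q_{t-1},\ \sup_{y:\,U_t(y)\le\mu_0}\Big(y+\frac{\mu_0-U_t(y)}{K}\Big)\Big\}.$$

The function $U_t$ changes only at recorded demands and censoring levels, so this is a finite computation.

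### 4.2. The frontier of robust learning

**Definition 3.** A level $q$ is *certifiable from $b$* if, for some $\varepsilon>0$, every $G\in\mathcal S$ within $\varepsilon$ of $F$ on $[0,b]$ satisfies $G(q)\le\mu_0$. A level is *reachable* if it ends a finite chain that starts at $0$ and in which each level is certifiable from its predecessor. The *frontier* $b^*$ is the supremum of the reachable levels.

The reachable levels form an interval that contains $0$ and lies in $[0,q^*]$.

**Proposition 3.** *(a) On $\mathcal E$, policy (4) eventually orders at least any given reachable level. Thus $\lim_tq_t\ge b^*$.*

*(b) Suppose that, for some $m$, every density in $\mathcal S$ has at most $m$ monotone pieces. With sales data, every protected policy satisfies $\mathbb P_F(\sup_tq_t>b^*)\le\omega$.*

### 4.3. Guaranteed profit and regret

**Definition 4.** The class $\mathcal S$ *caps* $F$ if there are a reachable level $b$ and constants $\varepsilon,K>0$ such that every $G\in\mathcal S$ within $\varepsilon$ of $F$ on $[0,b]$ has density at most $K$ on $[b,q^*]$. The distribution $F$ is *regular* if $f$ is continuous and positive near $q^*$.

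The policy does not use $b$, $\varepsilon$ or $K$. Call a set $D$ of periods *thin* if $\sum_{t\in D,\,t\le T}1/t=o(\log T)$. Our main result follows.

**Proposition 4.** *Consider policy (4).*

*(a) Suppose that all members of $\mathcal S$ have density at most $K$ on $[q_0,q^*]$. There is a universal constant $C$ such that, on $\mathcal E$, for all $t\ge1$,*
$$\Pi(q^*)-\Pi(q_t)\le\Delta_t\le Cpq^*\sqrt{(1+Kq^*)\Lambda_t/t}.$$

*(b) Suppose that $F$ is regular and that $\mathcal S$ caps $F$. Almost surely on $\mathcal E$, for every $\eta>0$,*
$$\Delta_t\le(1+\eta)A(F)\rho_t\quad\text{outside a thin set},$$
*and*
$$\limsup_{T\to\infty}\frac{R_T}{\log T\,\log\log T}\le B(F).$$

### 4.4. Comparison with all protected policies

The dependence on $K$ in part (a) is caused by censoring and cannot be avoided.

**Proposition 5.** *Let $K\ge4$ and $T\ge K/\min\{\mu_0,1-\mu_0\}^2$. There is an $F\in\mathcal S_K$, supported on $[0,1]$, under which every policy that is protected on $\mathcal S_K$ and uses sales data satisfies*
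$$\mathbb P_F\Big(\Pi(q^*)-\Pi(q_T)\ge\frac{p(1-\omega)}{64}\sqrt{K/T}\Big)\ge\frac{1-\omega}{4}.$$

A lower bound on the asymptotic constants must exclude classes that are too small, such as parametric families. Call $F$ *interior* to $\mathcal S$ if there is a linear space $\mathcal V$ of bounded continuous functions with two properties:

- It is a dense subspace of the mean-zero functions in $L^2(F)$.
- For any $g_1,\dots,g_r\in\mathcal V$, the density $f(1+\sum_j\theta_jg_j)$ defines a member of $\mathcal S$ for all small $\theta$.

For example, any density with $\sup f<K$ is interior to $\mathcal S_K$.

**Proposition 6.** *Let $F$ be regular and interior to $\mathcal S$. Fix $\eta\in(0,1)$ and any protected policy, which may use full data. There is a regular $G\in\mathcal S$ with $\|G-F\|\le\eta$ such that, when demand follows $G$, with probability at least $1-\omega$,*
$$\Delta_t\ge(1-\eta)A(G)\rho_t\quad\text{outside a thin set},$$
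*and*
$$\liminf_{T\to\infty}\frac{R_T}{\log T\,\log\log T}\ge(1-\eta)B(G).$$
*If $\mathcal S$ caps $F$, then $G$ can be chosen so that $\mathcal S$ caps $G$.*

In the last case, Proposition 4(b) applies at the same $G$. Censoring therefore has no effect on the optimal leading constants.

## 5. Value of Non-parametric Information

### 5.1. Known partitions

Fix breakpoints $0=z_0<\dots<z_m$ and a level $b_0\ge0$ known to satisfy $F(b_0)\le\mu_0$. The choice $b_0=0$ is always available. Label each partition non-decreasing or non-increasing, and possibly also convex or concave. In XZJ's terminology, monotone partitioning uses no curvature labels, semi-full partitioning uses them on non-increasing partitions, and full partitioning uses them everywhere.

Let $\mathcal S$ contain all distributions $G$ on $[0,z_m]$ that satisfy $G(b_0)\le\mu_0$ and have a continuous density obeying the labels. A breakpoint is a *peak* if every adjacent partition is labeled as rising toward it. A peak is *exposed* if no adjacent partition is labeled concave. Let $z^\dagger$ be the first exposed peak at or above $b_0$, with $z^\dagger=\infty$ if there is none.

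**Proposition 7.** *If $F\in\mathcal S$ has a unique optimal order, then $b^*=\min\{q^*,z^\dagger\}$.*

*(a) If $z^\dagger<q^*$, every protected policy that uses sales data has, with probability at least $1-\omega$,*
$$R_T\ge T\big(\Pi(q^*)-\Pi(z^\dagger)\big)>0\quad\text{for all }T\ge1.$$

*(b) If $q^*<z^\dagger$, the densities in $\mathcal S$ are uniformly bounded on $[b_0,q^*]$. Hence Proposition 4(a) applies, and so does Proposition 4(b) when $F$ is regular.*

Under monotone partitioning every peak is exposed. Consider a smooth bell-shaped density whose mode lies in $[b_0,q^*)$. Monotone partitioning then forces linear regret. Semi-full partitioning labels the piece after the mode concave, and achieves regret at most $(B(F)+o(1))\log T\log\log T$.

Full partitioning cannot improve this constant in the sense of Proposition 6. Indeed, suppose that $F(b_0)<\mu_0$ and that, inside each partition, $f$ is positive and $C^2$ with strict derivative inequalities for its labels. Then $F$ is interior. One can take $\mathcal V$ to consist of the functions $\varphi/f$, where $\varphi$ is smooth, integrates to zero and vanishes near the breakpoints.

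### 5.2. Information without partitions or constants

A cap can also be learned. Let $\mathcal S$ contain the distributions with densities for which $\log G$ is concave and $G(b_0)\le\mu_0$. Suppose that $F(b_0)>0$, and choose $a<b_0$ with $F(a)>0$. If $G(a)\ge F(a)/2$, concavity gives
$$G'(z)\le(\log G)'(z)\le\frac{\log(2/F(a))}{b_0-a}\qquad\text{for almost every }z\ge b_0.$$
Thus $\mathcal S$ caps $F$. Proposition 4(b) applies to every regular $F$ of this kind, although no mode, breakpoint or density bound is known.

## 6. Concluding Remarks

A protection curve can remain valid in every period while the orders it recommends generate the data. For regular interior distributions, information that caps the density is enough to match the best leading constants available with full data.

These conclusions have limits. The performance bounds hold on the coverage event, and outside it the policy may overstock permanently. Optimality is among policies whose protection curves are valid in all periods. A guarantee for a single sample size, or for expected profit alone, can be tighter. We have not tuned the finite-time constants or tested the policy numerically.

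## Appendix. Proofs

We use three elementary facts. By Kronecker's lemma, $D$ is thin if $\sum_{t\in D,\,t\ge3}1/(t\log t)<\infty$. Next, $\sum_{3\le t\le T}\rho_t^2\sim2\log T\log\log T$. Finally, a thin set contributes only $o(\log T\log\log T)$ to the latter sum.

### Proof of Lemma 1

Write $d_j=F^{-1}(u_j)$ with i.i.d. uniform $u_j$. Their empirical distribution function $\mathbb G_t$ satisfies $\mathbb F_t=\mathbb G_t\circ F$. The process
$$M_t(u)=\sum_{j\le t}\Big(\frac{\mathbb I\{u_j>u\}}{1-u}-1\Big)=\frac{t(u-\mathbb G_t(u))}{1-u}$$
is a martingale in $t$ and a martingale in $u$.

Fix $k,i$ and define $v$ by $v/(1-v)=i/J_k$. For $\lambda>0$, the process $\sup_{u\le v}e^{\lambda M_t(u)}$ is a submartingale in $t$. Apply Doob's maximal inequality in $t$, and then his $L^2$ inequality to $e^{\lambda M_{n_k}(u)/2}$ in $u$. This gives
$$\mathbb P\Big(\max_{t\le n_k}\sup_{u\le v}M_t(u)>x_{k,i}\Big)\le4e^{-\lambda x_{k,i}}\,\mathbb Ee^{\lambda M_{n_k}(v)}.$$
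The summands of $M_{n_k}(v)$ are centered and at most $1+i/J_k$, and their total variance is $n_ki/J_k$. By Bernstein's bound on the moment generating function, the right side is at most $4e^{-\ell_{k,i}}$ for a suitable $\lambda$. The sum over $k,i$ is at most $\omega/(3\log2)<\omega/2$.

Outside these events, $u-a_t(u)\le\mathbb G_t(u)$ for all $t$ and $u$. If $\mathbb F_t(z)\le x<u-a_t(u)$, then $\mathbb G_t(F(z))<\mathbb G_t(u)$, so $F(z)<u$. This proves (i).

For a binomial proportion $\hat P$ with mean $P$ and $n$ trials,
$$\mathbb P\big(|\sqrt{\hat P}-\sqrt P|>x\big)\le2e^{-nx^2}.$$
This follows from Chernoff's bound, since relative entropy dominates squared Hellinger distance. Apply it with $n=t-s$ and $x^2=\Lambda_t/(4n)$ to each of the $t$ windows ending at $t$, and to each of the at most $t^2$ intervals with endpoints in $\{0,1/t,\dots,1\}$. The total failure probability is at most $\sum_t\omega/(4t^2)<\omega/2$.

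Any interval lies between two grid intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/t$. This adds at most $\sqrt{2/t}\le x$ to the error, and proves (ii).

Finally, $n_k/t\to1$, $J_k\to\infty$ and $\log k\sim\log\log t$. For $u$ bounded away from one, $i=O(J_k)$, so $\ell_{k,i}\sim\log\log t$. Since $i/J_k\le u/(1-u)+1/J_k$, we get $a_t(u)\le(\sqrt{u(1-u)}+o(1))\rho_t$ uniformly. Inequality (2) follows by uniform continuity of $\sqrt{u(1-u)}$. ∎

### Proof of Proposition 1

Always $\hat P^+\ge\hat P$ and $\hat F_t^-\le\mathbb F_t$. On $\mathcal E$, Lemma 1 therefore gives $V_t(a,b)\ge F(b)-F(a)$ and $L_t\le F\le U_t$. Hence $F\in\mathcal P_t$ for all $t$.

If $y_i\ge b$ for $s<i\le t$, then $\hat P^+_{s,t}(a,b)=\hat P_{s,t}(a,b)$. With $P=F(b)-F(a)$, Lemma 1(ii) yields
$$V_t(a,b)\le P+4\sqrt{\frac{P\Lambda_t}{t-s}}+\frac{4\Lambda_t}{t-s}.\tag{6}$$
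For $z\le b$, take $a=z$ in (3), apply (6) to $V_t(0,z)$, and note that $V_t(z,z)=\Lambda_t/t$. This gives (5) when $\Lambda_t\le t-s$. Otherwise (5) is trivial. ∎

### Proof of Proposition 2

Every member of $\mathcal P_t$ lies below
$$H(z)=\min\Big\{1,\ Kz,\ \inf_{1\le s\le t,\ y\ge0}\big[U_s(y)+K(z-y)^+\big]\Big\}.$$
The function $H$ is non-decreasing and $K$-Lipschitz, vanishes at zero, and is at most each $U_s$. On $\mathcal E$ it is at least $F$. It therefore tends to one and is at least each $L_s$. Thus $H\in\mathcal P_t$ and $H=F_t^c$. Each $U_s$ takes finitely many values, so solving $H(z)\le\mu_0$ gives the recursion. ∎

### Proof of Proposition 3

(a) Suppose that $q_s\ge b$ and that $q$ is certifiable from $b$. On $[0,b]$ we have $\hat F_t^-\ge\mathbb F_t-s/t$. Lemma 1(ii) and (5) then show that $L_t$ and $F_t^c$ converge to $F$ uniformly on $[0,b]$. Eventually every $G\in\mathcal P_t$ has $G(q)\le\mu_0$, so $q_t\ge q$. Induction along the chain proves (a).

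(b) We first show that if $G_k\in\mathcal S$ converges to $F$ uniformly on $[0,b]$, then the densities converge in $L^1[0,b]$. Every subsequence has a further subsequence along which the breakpoints converge in $[0,\infty]$ and the directions of monotonicity are fixed. On compact intervals between the limiting breakpoints, the $G_k$ are eventually all convex or all concave. Their derivatives therefore converge to $f$ almost everywhere on $[0,b]$. Since $G_k(b)\to F(b)$, Scheffé's lemma proves the claim. In particular, the laws of demand censored at $b$ converge in total variation.

If $b^*$ is reachable, put $b_j=b^*$ and $r_j=b^*+1/j$. Otherwise take reachable $b_j\uparrow b^*$ and put $r_j=b^*$. The event that the policy ever orders an unreachable level is the increasing union of
$$E_j=\{\text{for some }t\le j:\ q_0,\dots,q_{t-1}\le b_j\text{ and }q_t\ge r_j\}.$$
The event $E_j$ is determined by the policy's randomization and the first $j$ demands censored at $b_j$.

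Since $r_j$ is not certifiable from $b_j$, there are $G_k\in\mathcal S$ that converge to $F$ on $[0,b_j]$ and satisfy $G_k(r_j)>\mu_0$. Protection gives $\mathbb P_{G_k}(E_j)\le\omega$. Convergence in total variation gives $\mathbb P_F(E_j)\le\omega$. Let $j\to\infty$. ∎

### Proof of Proposition 4

Work on $\mathcal E$. Let $e_t=\mu_0-F(q_t)$, which is non-negative and non-increasing.

There is a finite $t_0$ such that all members of $\mathcal P_t$, $t\ge t_0$, have density at most $K$ on $[q_{t_0},q^*]$. In part (a), $t_0=0$. In part (b), this follows from the cap and the proof of Proposition 3(a). Consequently, whenever $k\ge1$ and $t-k\ge t_0$,
$$q_t\ge\min\Big\{q^*,\ q_{t-k}+\frac{\mu_0-U_t(q_{t-k})}{K}\Big\}.\tag{7}$$
If the numerator is negative, (7) holds because orders are non-decreasing.

*Step 1: a finite-time bound.* Fix $T$. Suppose that $s\ge t_0$ and $e_s\le2\varepsilon\le1$. Put
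$$n=\lceil500\Lambda_T/\varepsilon^2\rceil,\qquad k=\lceil500\Lambda_T/\varepsilon\rceil.$$
For $s+n\le t\le T$, use $a=q_s$ in (3). Apply (6) to $(0,q_s]$ with the window $(s,t]$, and to $(q_s,q_{t-k}]$ with the window $(t-k,t]$. The second interval has probability at most $2\varepsilon$, so
$$U_t(q_{t-k})-F(q_{t-k})\le\Big(\frac{4+4\sqrt2}{\sqrt{500}}+\frac8{500}\Big)\varepsilon<\frac\varepsilon2.$$
If $e_t>\varepsilon$, then (7) gives $q_t\ge q_{t-k}+\varepsilon/(2K)$. Orders stay in $[0,q^*]$. Therefore $e_t\le\varepsilon$ at $t=s+n+k\lceil2Kq^*/\varepsilon\rceil$, provided this time is at most $T$.

Halving the shortfall thus takes at most $C(1+Kq^*)\Lambda_T/\varepsilon^2$ periods. Summing over $\varepsilon=1/2,1/4,\dots$ gives
$$e_T\le C\sqrt{(1+Kq^*)\Lambda_T/(T-t_0)}\qquad(T>t_0).\tag{8}$$

Let $s'=\lfloor t/2\rfloor$. By (5), the integrand in (1) is at most $9\sqrt{2\Lambda_t/t}$ on $[0,q_{s'}]$. On $[q_{s'},q^*]$ it is at most $e_{s'}$. This proves (a), the case $t=1$ being trivial. In part (b), it shows that the integrand is uniformly $O(\sqrt{\log t/t})$.

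*Step 2: the guarantee gap.* Assume the hypotheses of (b), and let $s=\lfloor t^{2/5}\rfloor$. By (8) and regularity, both $e_s$ and $q^*-q_s$ are $O(t^{-1/5}\sqrt{\log t})$. The interval $[q_s,q^*]$ therefore contributes $o(t^{-1/2})$ to (1).

For $z\le q_s$ we have $0\le\hat P^+_{0,t}(0,z)-\mathbb F_t(z)\le s/t$. By (2), uniformly in such $z$,
$$\bar u_t(\hat P^+_{0,t}(0,z))\le\mathbb F_t(z)+\big(\sqrt{F(z)(1-F(z))}+o(1)\big)\rho_t.\tag{9}$$
Taking $a=z$ in (3) now gives
$$\Delta_t\le pq^*\|\mathbb F_t-F\|+(A(F)+o(1))\rho_t.$$
Massart's (1990) inequality states that $\mathbb P(\|\mathbb F_t-F\|>x)\le2e^{-2tx^2}$. At $x=\varepsilon\rho_t$ the bound is $2(\log t)^{-4\varepsilon^2}$, which is summable against $1/(t\log t)$. Hence, almost surely,
$$\{t:\|\mathbb F_t-F\|>\varepsilon\rho_t\}\text{ is thin for every }\varepsilon>0.\tag{10}$$
This proves the claim about $\Delta_t$.

*Step 3: the regret.* Put $\sigma^2=\mu_0(1-\mu_0)$, $\xi_t=\mathbb F_t(q^*)-\mu_0$ and $k=\lceil t^{9/10}\rceil$. Keep $s=\lfloor t^{2/5}\rfloor$. Lemma 1(ii), applied to $(q_s,q^*]$, gives
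$$\mathbb F_t(q_s)-F(q_s)=\xi_t+o(t^{-1/2}).$$
By (6),
$$V_t(q_s,q_{t-k})\le F(q_{t-k})-F(q_s)+O(t^{-11/20}\log t).$$
Combining these estimates with (9) at $z=q_s$ yields
$$U_t(q_{t-k})\le F(q_{t-k})+\beta_t,\qquad\beta_t=|\xi_t|+(\sigma+o(1))\rho_t.$$

Choose $\gamma\in(0,1)$ with $f\ge\gamma K$ near $q^*$. For large $t$, either $q_t=q^*$, or (7) gives $e_{t-k}-e_t\ge\gamma(e_{t-k}-\beta_t)$. In both cases,
$$e_t\le(1-\gamma)e_{t-k}+\gamma\beta_t.$$
Iterating $\lceil\log^2t\rceil$ times gives
$$e_t\le\max_{t-t^{0.95}\le i\le t}\beta_i+o(1/t).$$
For $i$ in this range, Lemma 1(ii) gives $|t\xi_t-i\xi_i|=O(t^{0.475}\sqrt{\log t})$. Therefore
$$e_t\le2|\xi_t|+(\sigma+o(1))\rho_t.$$

By the law of the iterated logarithm, $|\xi_t|\le\rho_t$ eventually. Together with (10), this shows that $\sum_{t\le T}\xi_t^2=o(\log T\log\log T)$. Minkowski's inequality then gives
$$\sum_{t\le T}e_t^2\le(2\sigma^2+o(1))\log T\log\log T.$$
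Regularity gives $\Pi(q^*)-\Pi(q_t)=(1+o(1))\,pe_t^2/(2f(q^*))$, which completes the proof. ∎

### Proof of Proposition 5

Let $\varepsilon=\frac{1-\omega}{16}\sqrt{K/T}$. Let $F$ spread mass $\mu_0-\varepsilon$ uniformly on $[0,1/4]$ and the rest uniformly on $[3/4,1]$. Put $N=\lfloor K/(8\varepsilon)\rfloor$ and $w_j=1/4+2j\varepsilon/K$, so that $w_N\le1/2$.

For $1\le j\le N$, obtain $G_j$ by removing mass $2\varepsilon$ uniformly from $[3/4,1]$ and spreading it uniformly on $[w_{j-1},w_j]$. Then $G_j\in\mathcal S_K$ and $G_j(w_j)>\mu_0$.

Let $\tau_j$ be the first $t$ with $q_t>w_j$, and let $k=\lfloor(1-\omega)/(4\varepsilon)\rfloor$. Call crossing $j$ *fast* if $\tau_j<\infty$ and $\tau_j\le\tau_{j-1}+k$. Under $G_j$ this has probability at most $\omega$. Through period $\tau_{j-1}$, the records have the same law under $F$ and $G_j$. The conditional laws of each later record differ by at most $2\varepsilon$ in total variation. A coupling therefore gives
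$$\mathbb P_F(\text{crossing }j\text{ is fast})\le\omega+2\varepsilon k\le(1+\omega)/2.$$

If $q_T>1/2$, at most $T/(k+1)$ crossings are not fast. Since $N(k+1)\ge K(1-\omega)/(64\varepsilon^2)=4T/(1-\omega)$, at least $N(3+\omega)/4$ crossings are fast. Markov's inequality gives
$$\mathbb P_F(q_T>1/2)\le\frac{2+2\omega}{3+\omega}\le1-\frac{1-\omega}4.$$
If $q_T\le1/2$, the loss is at least $p\int_{1/2}^{3/4}(\mu_0-F)=p\varepsilon/4$. ∎

### Proof of Proposition 6

We first treat one parameter.

**Lemma 2.** *Let $\varepsilon\in(0,1)$. Let $f_\theta=f_0+\theta\varphi$, $|\theta|\le2\theta_0$, be densities with $|\varphi|\le Cf_\theta$ and $\int\varphi^2/f_\theta\le1+\varepsilon$. Let $S_t$ be any statistics of $d_1,\dots,d_t$ and independent randomization. For Lebesgue-almost every $|\theta|<\theta_0$, the following holds $\mathbb P_\theta$-almost surely: if $S_t\le\theta$ for all $t$, then $\{t:S_t>\theta-(1-\varepsilon)\rho_t\}$ is thin.*

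*Proof.* Replacing $S_t$ by its running maximum, we may assume that it is non-decreasing. Let $\Theta=(-\theta_0,\theta_0)$, and let $\mathcal L_t(\theta)$ be the likelihood ratio of $t$ observations relative to $\theta=0$. Then
$$\mathbb E_0\sup_\Theta\mathcal L_t\le1+\int_\Theta\mathbb E_0|\mathcal L_t'(\theta)|\,d\theta\le C\sqrt t,$$
because the integrand is the mean absolute score under $\mathbb P_\theta$. Hence
$$\int_\Theta\mathbb P_\theta(|S_t-\theta|\le x)\,d\theta\le Cx\sqrt t.$$

Take $t=2^j$ and $x=2^{-j/2}j^{-2}$, and apply the Borel–Cantelli lemma. For almost every $\theta$, almost surely on $\{\sup_tS_t\le\theta\}$, monotonicity gives $\theta-S_s\ge s^{-1/2}/(C\log^2s)$ for all large $s$. With $s_t=\lfloor t/\log^6t\rfloor$, we thus have $\theta-S_{s_t}>\rho_t$ eventually.

Put $\delta_t=(1-\varepsilon)\rho_t$, $\tau(\zeta)=\inf\{t:S_t>\zeta\}$ and $E_t(\zeta)=\{s_t<\tau(\zeta)\le t\}$. By the preceding paragraph, it suffices to show that the periods in which $E_t(\theta-\delta_t)$ occurs form a thin set.

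Let $\zeta=\theta-\delta_t$, with $t$ large. Under $\mathbb P_\theta$, the log-likelihood ratio of $\theta$ against $\zeta$ is a sum of $t$ independent terms bounded by $C\delta_t$. By Taylor expansion, its mean is at most
$$(1+\varepsilon)t\delta_t^2/2+O(t\delta_t^3)\le(1-\varepsilon)\log\log t.$$
By Hoeffding's inequality, it exceeds $(1-\varepsilon/2)\log\log t$ with probability at most $(\log t)^{-\kappa}$, for some $\kappa>0$ independent of $\theta$. Thus
$$\mathbb P_\theta(E_t(\zeta))\le(\log t)^{1-\varepsilon/2}\,\mathbb P_\zeta(E_t(\zeta))+(\log t)^{-\kappa}.$$
Integrate over $\theta$, change variables to $\zeta$, and sum over large $t$:
$$\sum_t\frac1{t\log t}\int_\Theta\mathbb P_\theta(E_t(\theta-\delta_t))\,d\theta\le\int_{-2\theta_0}^{2\theta_0}\mathbb E_\zeta\sum_t\frac{\mathbb I\{E_t(\zeta)\}}{t(\log t)^{\varepsilon/2}}\,d\zeta+C.$$
The inner sum is zero if $\tau=\tau(\zeta)$ is infinite. Otherwise it runs only over $\tau\le t\le C\tau\log^6(\tau+2)$, so it is bounded by a constant independent of $\tau$. The left side is therefore finite. Fubini's theorem and Kronecker's lemma finish the proof. ∎

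We now prove the proposition.

*Step 1: a finite-dimensional family.* Fix a small $\varepsilon>0$. Put $\sigma(z)=\sqrt{F(z)(1-F(z))}$ and $I=\{z\le q^*:F(z)\ge\varepsilon\}$. For $z\in I$, the function $g=(F(z)-\mathbb I_{[0,z]})/\sigma(z)$ has mean zero and unit norm in $L^2(F)$, and $\int_0^zgf=-\sigma(z)$.

By density of $\mathcal V$ and compactness of $I$, there are unit vectors $g_1,\dots,g_r\in\mathcal V$ such that each $z\in I$ has an index $j$ with
$$H_j(z):=\int_0^zg_jf<-(1-\varepsilon)\sigma(z).\tag{11}$$
Let $F_\theta=F+\sum_j\theta_jH_j$ for $\theta\in(-\theta_0,\theta_0)^r$. For small $\theta_0$, these distributions are regular, lie in $\mathcal S$, and are within $\eta$ of $F$. Lemma 2 also applies along every line parallel to a coordinate axis.

Let $W_\theta$ be the event that all of the policy's curves protect $F_\theta$. It has probability at least $1-\omega$ under $F_\theta$.

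*Step 2: the guarantee gap.* Fix $z\in I$, an index $j$ satisfying (11), and the coordinates other than $\theta_j$. Apply Lemma 2 to
$$S_t=\frac{F_t^c(z)-F(z)-\sum_{i\ne j}\theta_iH_i(z)}{H_j(z)}.$$
Here $F_t^c(z)-F_\theta(z)=|H_j(z)|(\theta_j-S_t)$. By Fubini's theorem, for almost every $\theta$, almost surely on $W_\theta$, the set
$$D_z=\{t:F_t^c(z)-F_\theta(z)<(1-\varepsilon)^2\sigma(z)\rho_t\}$$
is thin for almost every $z\in I$.

Let $\nu_t$ be the Lebesgue measure of $\{z\in I:t\in D_z\}$. Bounded convergence gives $\sum_{t\le T}\nu_t/t=o(\log T)$, so $\{t:\nu_t>\varepsilon\}$ is thin. For all other large $t$, (1) gives
$$\Delta_t\ge p\rho_t\Big[(1-\varepsilon)^2\int_{I\cap\{F_\theta\le\mu_0-\varepsilon\}}\sigma(z)\,dz-\varepsilon\Big].$$
As $\theta_0\to0$ and then $\varepsilon\to0$, both $A(F_\theta)$ and $p$ times the bracket tend to $A(F)>0$. Small choices of these constants therefore give the first inequality with $G=F_\theta$.

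*Step 3: the regret.* Take $j$ satisfying (11) at $q^*$, fix the other coordinates, and put $\psi(\theta_j)=q^*(F_\theta)$. For small $\theta_0$, the implicit function theorem gives
$$\psi'\ge(1-2\varepsilon)\sigma(q^*)/f(q^*).$$
Extend $\psi$ to an increasing bijection of the real line, and apply Lemma 2 to $S_t=\psi^{-1}(q_t)$. On $W_\theta$ we have $S_t\le\theta_j$ for all $t$. Thus, for almost every $\theta$, almost surely on $W_\theta$,
$$q^*(F_\theta)-q_t\ge(1-3\varepsilon)\,\sigma(q^*)\rho_t/f(q^*)$$
outside a thin set.

The loss from ordering $x$ below the optimum increases with $x$. As $x\to0$, it equals $(1+o(1))\,pf_\theta(q^*(F_\theta))\,x^2/2$, where $f_\theta=F_\theta'$. Summing over $t$ gives the second inequality when $\varepsilon$ and $\theta_0$ are small.

*Step 4: the cap.* The parameters with $F_\theta(q^*)\ge\mu_0$ have positive measure. We may therefore choose one for which Steps 2 and 3 hold, and then $q^*(F_\theta)\le q^*$. If $\mathcal S$ caps $F$ and $\theta_0$ is small, the same finite chain and the same density bound work for $F_\theta$, with all tolerances halved. ∎

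### Proof of Proposition 7

Let $[b_0,y]\subseteq[0,z_m]$ contain no exposed peak, and let $g$ be the density of a member of $\mathcal S$. From $z\in[b_0,y]$, follow the labels uphill to a peak $z_i$. By continuity, $g$ is monotone along the way, so
$$g(z)\le\min\{g(z_i),\,1/|z-z_i|\}.$$
If $z_i$ is exposed, its distance from $[b_0,y]$ is positive. If not, it adjoins a concave partition of some length $l$, and $1\ge g(z_i)\,l/2$. In either case $g\le K$ on $[b_0,y]$, with $K$ independent of $g$.

The level $b_0$ is certifiable from $0$. Taking $y=q^*$ therefore proves (b).

Now let $b_0\le y<\min\{q^*,z^\dagger\}$. Uniqueness of the optimum gives $F(y)<\mu_0$. From any $b\in[b_0,y]$, the level $\min\{y,\ b+(\mu_0-F(y))/(2K)\}$ is certifiable. Hence $y$ is reachable, and $b^*\ge\min\{q^*,z^\dagger\}$.

Since $b^*\le q^*$, it remains to treat $z^\dagger<q^*$. For small $\delta>0$, define a density as follows:

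- On $[0,z^\dagger]$, add to $f$ a multiple of $(z-z^\dagger+\delta^2)^+$ that raises its value at $z^\dagger$ to $h$. Omit this part if $z^\dagger=0$.
- On $[z^\dagger,z^\dagger+\delta]$, decrease linearly from $h$ to zero.
- Beyond $z^\dagger+\delta$, take the value zero.

Choose $h$ to make the total mass one. Then $h$ is of order $1/\delta$, and the mass added to the left of $z^\dagger$ is $O(\delta)$. The density is continuous, and it obeys all labels because $z^\dagger$ is exposed.

Its distribution $G_\delta$ satisfies $G_\delta(b_0)\le F(z^\dagger)+O(\delta)<\mu_0$, so $G_\delta\in\mathcal S$. Moreover, $G_\delta\to F$ uniformly on $[0,z^\dagger]$, while $G_\delta(z^\dagger+\delta)=1$. No level above $z^\dagger$ is therefore certifiable from a level at or below it. Hence $b^*=z^\dagger$, and (a) follows from Proposition 3(b). ∎
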